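\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Bs}{\mathbb B^*}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\Fhat}{\widehat F}

\title{Can We Do Worse Than Random Start?\\ The Limits of Gibbs Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To initialize non-convex optimization from outsourced data, Chen, Dong and Tong
proposed sampling from a Gibbs distribution. They proved that this works when the
inverse temperature $\beta$ is large, and left the preferred case of moderate
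$\beta$ open. We determine how far such a guarantee can be extended. Consider losses
on the $d$-dimensional unit ball with Hessian norm at most one and optimality gap
$\alpha<1/25$, and let $b_*>1$ solve $2\alpha b_*=1+\log b_*$. Above $\beta=b_*d$,
gradient descent from a Gibbs sample succeeds on every landscape. Below it, anything
can happen: every continuous function with values in $[0,1]$ is the limiting success
probability, as a function of $\beta/d$, of strongly Morse landscapes with only two
local minima. In particular, one random start can suffice while all three proposed
algorithms need exponentially many samples, however accurate the data. The harm can
begin as soon as $\beta\gg\sqrt d$, and no earlier. We also find the worst-case
relaxation time of Langevin sampling at every temperature, up to polynomial factors.
\end{abstract}

\section{Introduction}
An organization with much data and little computing power cannot afford to restart a
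local optimizer many times. Chen, Dong and Tong \cite{CDT} suggest that it send $n$
records to a computing facility. The facility builds the empirical loss $\Fhat_n$,
samples from $\pi_\beta\propto\exp(-\beta\Fhat_n)$, and returns initial points. The
organization then minimizes the full loss $F$ from those points.

The choice $\beta=0$ is random start, and $\beta=\infty$ is empirical risk
minimization. The guarantee in \cite{CDT} takes effect when $\beta$ is of order
$(d/\alpha)\log(d/\alpha)$, where $\alpha$ is the gap between the global minimum and
its competitors. Sampling at such a low temperature can be very slow. The experiments
in \cite{CDT} show gains over random start at moderate $\beta$, and the analysis of
that regime is one of the two open directions named there. Since raising $\beta$
always lowers the expected value of $\Fhat_n$ at the initial point, one may hope that
it also improves the outcome. This leads to two questions:
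1) At which temperatures is Gibbs initialization guaranteed to help, or at least to
do no harm?
2) What does sampling cost at those temperatures?

\medskip\noindent{\bf Our contribution.}
Normalize the loss so that $\|\nabla^2F\|_{\rm op}\le1$ on the unit ball. For
$\alpha<1/2$, define $b_*=b_*(\alpha)>1$ by
\[
2\alpha b_*=1+\log b_*,\qquad\text{so that}\qquad
b_*\sim\frac{\log(1/\alpha)}{2\alpha}\quad\text{as }\alpha\to0 .
\]

First, we answer question 1) in high dimension, for $\alpha<1/25$. Elementary
estimates show that Gibbs initialization is indistinguishable from random start when
$\beta\ll\sqrt d$, and that it succeeds when $\beta/d>b_*$. Our main result,
Theorem~\ref{thm:main}, shows that both limits are sharp, including the constant
$b_*$. On any interval $0\le\beta/d\le B<b_*$, the success probability can follow an
arbitrary continuous curve. It can switch between $e^{-cd}$ and $1-e^{-cd}$ any
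prescribed number of times. It can also tend to one for random start and to zero
throughout $\sqrt d\ll\beta\le Bd$. Thus, once $\beta\gg\sqrt d$, a guarantee of
merely \emph{matching} random start requires the same temperature as a guarantee of
success. The failure affects all three algorithms of \cite{CDT}
(Corollary~\ref{cor:all}).

Second, we answer question 2) for the Langevin diffusion. Theorem~\ref{thm:relax}
gives the exact exponent of the worst-case Poincar\'e constant of $\pi_\beta$ for all
$d\ge2$ and $\beta\ge1$. The exponent vanishes precisely when $\beta\le(d-1)/2$. So
every temperature at which smoothness guarantees fast relaxation lies in the range
where no advantage over random start can be guaranteed.

\medskip\noindent{\bf Related literature.}
Concentration of low-temperature Gibbs measures near the optimum is standard; see
\cite{RRT}. Our Proposition~\ref{prop:ends} uses standard arguments of this kind, and
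the new point is that they are sharp. Dong and Tong \cite{DT} combine Langevin
exploration with gradient descent. Kontoyiannis and Meyn \cite{KM} have recently
studied how to divide work between the two phases, using low-temperature asymptotics.
These guarantees rest on reaching a neighborhood or a sublevel set of the optimum. We
study the mass of the whole attraction region, which is what matters at moderate
$\beta$.

In physics, descent from a thermal initial condition is known to reach lower energies
than descent from a random one in mixed spherical spin glasses \cite{FFR}. It is also
known that the equilibrium weight of a well need not be monotone in temperature, which
is one explanation of the Mpemba effect \cite{LR,CKB}. We know of no earlier result
that determines which success curves are possible, or the temperature range over which
they are unrestricted. The form of Theorem~\ref{thm:main} resembles the prescribed
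generalization curves of \cite{CMBK}, which concern a different problem.

For sampling, the Holley--Stroock perturbation argument \cite{HS}, used for example in
\cite{Ma}, bounds the Poincar\'e constant in our setting by $e^{\beta/2}$. The sharp
curvature--diameter theory \cite{Milman} gives the same exponent. Chak \cite{Chak}
discovered that high dimension can remove this exponential cost. For potentials that
are strongly convex outside a ball of radius $R$, that paper gives polynomial
complexity for $R\le c\sqrt d$ and exponential complexity for $R\ge C\sqrt d$, with a
gap between the constants. He and Zhang \cite{HZ} determine the query complexity under
a moment bound, up to a constant in the exponent. Theorem~\ref{thm:relax} measures the
benefit of dimension exactly, for the relaxation time on the ball. Like \cite{Chak},
we compare with a log-concave measure, but we make the comparison through a dilation
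map.

\medskip\noindent{\bf Notations.}
We write $|\cdot|$ for the Euclidean norm, $\Theta$ for the closed unit ball of
$\R^d$, and $\Psi$ for the standard normal distribution function. The norm
$\|g\|_{C^3}$ is the supremum of the operator norms of the derivatives of orders $0$
to $3$. Positive constants $c,C$ may change from line to line and never depend on $d$.

\section{Methodology}
The in-house algorithm $\cT$ is gradient descent on $F$ with a fixed step size
$s\in(0,1]$, projected onto $\Theta$. Let $\theta^*$ be the global minimizer, and let
$\Bs$ be the set of initial points from which $\cT$ converges to $\theta^*$. The
facility draws $\theta_1,\dots,\theta_L$, each with law
\[
\pi_\beta(d\theta)\propto\exp(-\beta\Fhat_n(\theta))\,1_\Theta(\theta)\,d\theta .
\]

\paragraph{Procedures with the sampling approach.}
The algorithm SIPS of \cite{CDT} returns all $L$ points. When the facility has perfect
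information, $\Fhat_n=F$, we call
\[
p_F(\beta)=\pi_\beta(\Bs)
\]
the \emph{success curve} of $F$. One random start succeeds with probability $p_F(0)$.

\paragraph{Procedures with the optimization approach.}
OIPS-annealing returns the sample with the smallest value of $\Fhat_n$. OIPS-SAO first
runs a local optimizer on $\Fhat_n$ from every sample and returns the best result. We
take that optimizer to be projected gradient descent with step size $s$, and its
result to be any limit point of the iterates.

\section{Theoretical limits in finding the global minimum}

\paragraph{Conditions on the energy landscapes.}
Our positive statements need only smoothness and a gap.

\begin{definition}
A function $F\in C^2(\Theta)$ belongs to $\cF_\alpha$ if
$\|\nabla^2F\|_{\rm op}\le1$ and it has a global minimizer $\theta^*$ such that
$F\ge F(\theta^*)+\alpha$ on $\partial\Theta$ and at every other stationary point.
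\end{definition}

A general Hessian bound $H$ is handled by replacing $(F,\alpha,\beta)$ with
$(F/H,\alpha/H,\beta H)$. Assumptions 2 and 3 of \cite{CDT}, with radius $r<1$, imply
this gap condition with the same $\alpha$. Our examples have much more regularity.

\begin{definition}\label{def:regular}
A sequence of smooth functions $F_d\in\cF_\alpha$, defined for all large $d$, is
\emph{regular} if the following hold with constants independent of $d$.
\begin{enumerate}
\item $F_d$ has exactly three stationary points, namely two local minima and a saddle.
\item $F_d$ has bounded third derivative and is $(\sigma,\eta)$-strongly Morse. That
is, $|\nabla F_d|>\sigma$ on $\partial\Theta$, and all Hessian eigenvalues have
absolute value at least $\eta$ wherever $|\nabla F_d|\le\sigma$.
\item The ball of radius $0.9\sqrt\alpha$ about $\theta^*$ lies in $\Bs$. On this ball
$F_d$ is $\frac12$-strongly convex, and outside it $F_d\ge F_d(\theta^*)+\alpha/3$.
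\end{enumerate}
\end{definition}

Items 2 and 3 are the landscape assumptions of \cite{CDT}, with gap $\alpha/3$.
Assumption 1 there is printed without the absolute value, which would forbid saddles.
We use the original definition of Mei, Bai and Montanari \cite{MBM}. All proofs are in
Appendix~\ref{app}.

\subsection{Performance of the sampling approach}
We begin with what holds on every landscape.

\begin{proposition}\label{prop:ends}
Let $F\in\cF_\alpha$.
\begin{enumerate}
\item[(a)] $|p_F(\beta)-p_F(0)|\le C\beta/\sqrt d$ for an absolute constant $C$.
\item[(b)] If $\sup_\Theta|\Fhat_n-F|\le\delta$ and $b\ge1/(2\alpha)$, then
\[
1-\pi_{bd}(\Bs)\le\exp\Big\{-d\Big[(\alpha-2\delta)b-\frac{1+\log b}{2}\Big]\Big\}.
\]
\end{enumerate}
\end{proposition}

For each $b>b_*(\alpha)$ and sufficiently small $\delta$, part (b) gives success with
probability $1-e^{-cd}$. This removes the $\log d$ from the inverse temperature
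required in \cite{CDT}. The next theorem shows that no further improvement is
possible.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/25)$, $B\in(0,b_*(\alpha))$ and $s\in(0,1]$. Each of the following
is achieved by some regular sequence $F_d\in\cF_\alpha$.
\begin{enumerate}
\item[(i)] \emph{Any curve.} For a given continuous function $p:[0,B]\to[0,1]$,
\[
\sup_{0\le b\le B}|p_{F_d}(bd)-p(b)|\to0 .
\]
\item[(ii)] \emph{Any pattern, with exponential odds.} For given disjoint compact sets
$I_+,I_-\subset[0,B]$, there is $c>0$ such that, for all large $d$,
\[
p_{F_d}(bd)\ge1-e^{-cd}\quad(b\in I_+),\qquad
p_{F_d}(bd)\le e^{-cd}\quad(b\in I_-).
\]
\item[(iii)] \emph{Harm over the whole window.} For a given sequence $\beta_d\le Bd$
with $\beta_d/\sqrt d\to\infty$,
\[
p_{F_d}(0)\to1,\qquad\sup_{\beta_d\le\beta\le Bd}p_{F_d}(\beta)\to0 .
\]
\end{enumerate}
\end{theorem}

The construction has three ingredients. A shallow, off-center bowl makes the direction
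of a Gibbs sample, seen from the center of the bowl, a nearly deterministic and
injective function of $\beta/d$. Gradient descent keeps this direction as it approaches
a saddle at the center. On the way it crosses a shell in which a small force, chosen as
a function of the direction, pushes it to one side of the saddle. Finally, a narrow
well of depth about $\alpha$ is placed on one side. The sampler sees neither the shell
nor the well until $\beta/d$ reaches $b_*$, so we can choose the outcome separately at
each temperature.

Part (ii) works in both directions. With $I_-=\{0\}$ and $I_+=[b_0,B]$, where $b_0>0$
is arbitrarily small, one Gibbs sample replaces exponentially many random starts.
Exchanging the two sets reverses the comparison. One can also make every point of a
given finite grid in $[0,B]$ fail while all points outside a small neighborhood of the
grid succeed.

\subsection{Performance of the optimization approaches}
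Selecting or refining the samples does not repair the failure. Nor is the failure an
artifact of noiseless data.

\begin{corollary}\label{cor:all}
Fix $\alpha,B,s$ as in Theorem~\ref{thm:main}, and $b_0\in(0,B)$. There are a regular
sequence $F_d\in\cF_\alpha$ and constants $c,\delta_0>0$ with the following property
for all large $d$. One random start succeeds with probability at least $1-e^{-cd}$.
Yet whenever
\[
\sup_\Theta|\Fhat_n-F_d|\le\delta_0,\qquad
\sup_\Theta|\nabla\Fhat_n-\nabla F_d|\le\delta_0,\qquad b_0d\le\beta\le Bd,
\]
each of SIPS, OIPS-annealing and OIPS-SAO succeeds with probability at most
$Le^{-cd}$. The $L$ samples may be arbitrarily dependent.
\end{corollary}

The hypothesis on $\Fhat_n$ holds for every $\delta_0$-approximation in the sense of
\cite{CDT}, so outsourcing more data does not help.

\subsection{Extension to the cost of sampling}
Let $C_P(F,\beta)$ be the Poincar\'e constant of $\pi\propto e^{-\beta F}1_\Theta$.
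This is the least constant such that
${\rm Var}_\pi(g)\le C_P\int|\nabla g|^2d\pi$ for all smooth $g$. It equals the
relaxation time of the diffusion $d\theta=-\beta\nabla F\,dt+\sqrt2\,dW$ reflected at
$\partial\Theta$. With $m=d-1$, define
\[
\Gamma_d(\beta)=\max_{1/2\le t\le1}\Big\{\beta(1-t)+\frac m2\log t\Big\}
=\begin{cases}
0,&\beta\le m/2,\\[2pt]
\beta-\frac m2-\frac m2\log\frac{2\beta}{m},&m/2\le\beta\le m,\\[2pt]
\frac\beta2-\frac m2\log2,&\beta\ge m.
\end{cases}
\]

\begin{theorem}\label{thm:relax}
There is an absolute constant $c>0$ such that, for all $d\ge2$ and $\beta\ge1$,
\[
\frac{c\,e^{\Gamma_d(\beta)}}{(\beta+d)^{3/2}}
\le\sup_{\|\nabla^2F\|_{\rm op}\le1}C_P(F,\beta)
\le50\beta^2e^{\Gamma_d(\beta)} .
\]
\end{theorem}

No bound on $\nabla F$ is assumed, and the exponent is attained by a quadratic saddle.
For $\beta=bd$ with $b$ fixed, the worst-case relaxation time is polynomial in $d$
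exactly when $b\le1/2$. Guaranteed success begins only at $b=b_*>1/(2\alpha)$.

\section{Conclusion, Limitations, Future Works}
The restriction to large $\beta$ in \cite{CDT} is necessary. The required inverse
temperature can be lowered to any multiple of $d$ above $b_*(\alpha)d$. Below that
value, smoothness, a gap and the strong Morse property place no restriction on the
limiting success curve. An explanation of the gains observed at moderate $\beta$ must
use further structure of the loss.

Two limitations remain. 1) Theorem~\ref{thm:main} is asymptotic in $d$ and concerns
gradient descent. Its constants deteriorate as $B\uparrow b_*$, and we have not
optimized the restriction $\alpha<1/25$. 2) Theorem~\ref{thm:relax} concerns the
Langevin diffusion and ranges over all losses with bounded Hessian. The exponent for
the subclass $\cF_\alpha$ may be smaller.

\appendix
\section{Technical verifications}\label{app}

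\subsection{Guarantees that hold on every landscape}
\begin{proof}[Proof of Proposition~\ref{prop:ends}]
The minimizer is interior, so $\nabla F(\theta^*)=0$. Subtracting a constant from both
losses, assume $F(\theta^*)=0$.

(a) Under the uniform law on $\Theta$, every $1$-Lipschitz $g$ satisfies
$\log\E e^{t(g-\E g)}\le Ct^2/d$. This follows from the logarithmic Sobolev inequality
for the ball \cite{BL}. Since $F$ is $2$-Lipschitz,
\[
{\rm KL}(\pi_0\|\pi_\beta)=\log\E e^{-\beta(F-\E F)}\le4C\beta^2/d .
\]
Pinsker's inequality gives the claim.

(b) Suppose $F(\theta)<\alpha$ and $t\le s$. As long as the segment from $\theta$ stays
in $\Theta$, we have
$F(\theta-t\nabla F(\theta))\le F(\theta)-t|\nabla F(\theta)|^2/2$. The segment
therefore never reaches $\partial\Theta$. It follows that the iterates stay in the
compact set $\{F\le F(\theta)\}$, and that their gradients tend to zero. The only
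stationary point in this set is $\theta^*$, so $\{F<\alpha\}\subset\Bs$.

Since $F(\theta)\le|\theta-\theta^*|^2/2$, the distance from $\theta^*$ to
$\partial\Theta$ is at least $\sqrt{2\alpha}\ge b^{-1/2}$. Integrating over the ball of
radius $b^{-1/2}$ about $\theta^*$ gives
$\int_\Theta e^{-bdF}\ge(eb)^{-d/2}{\rm Vol}(\Theta)$. The integral over
$\{F\ge\alpha\}$ is at most $e^{-bd\alpha}{\rm Vol}(\Theta)$. Replacing $F$ by
$\Fhat_n$ changes the ratio of the two integrals by a factor of at most
$e^{2bd\delta}$.
\end{proof}

\subsection{Construction of the landscapes}
We may assume $B\ge1$. Since $B<b_*(\alpha)$, we can choose
$\alpha'\in(\alpha,1/25)$ with $2\alpha'B<1+\log B$.

\paragraph{The well.}
Define the even $C^{1,1}$ function
\[
u_0(r)=\begin{cases}r^2/2-\alpha',&|r|\le\sqrt{\alpha'},\\
-\frac12(2\sqrt{\alpha'}-|r|)_+^2,&|r|\ge\sqrt{\alpha'}.\end{cases}
\]
We claim that $\log r-Bu_0(r)<0$ for $0<r\le2/5$. For $r\le\sqrt{\alpha'}$, this
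expression is at most $B\alpha'-(1+\log B)/2<0$. For $r=(2-t)\sqrt{\alpha'}$ with
$t\in[0,1]$, it is at most
\[
1-t+\tfrac12\log\alpha'+\tfrac12B\alpha't^2 .
\]
This bound is convex in $t$. It is negative at $t=1$ by the previous case, and at
$t=0$ because $\alpha'<e^{-2}$. For $2\sqrt{\alpha'}\le r\le2/5$, the expression is
$\log r<0$. This proves the claim.

Convolve $u_0$ with a sufficiently narrow even mollifier and multiply by
$1-\varepsilon$, where $\varepsilon\in(0,\alpha)$ is sufficiently small. The result $u$
is smooth, even and nondecreasing on $[0,\infty)$. It vanishes for $r\ge2/5$, equals
$u(0)+(1-\varepsilon)r^2/2$ for $|r|\le\sqrt\alpha$, and satisfies
\begin{equation}\label{eq:well}
|u''|\le1-\varepsilon,\qquad-1\le u(0)\le-\alpha,\qquad
re^{-Bu(r)}\le e^{-c_0}\quad(0\le r\le2/5)
\end{equation}
for some $c_0\in(0,0.04)$. Put $\kappa=\min\{\varepsilon/12,\,c_0/(8B)\}$.

\paragraph{The bowl and the shell.}
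Write $\theta=(w+e_1/4,\,z)$ with $w\in\R^{d-1}$ and $z\in\R$. Let $\theta_\pm$ be the
points with $w=0$ and $z=\pm1/2$, and put $\ell(w)=\langle w,e_1\rangle/|w|$. Fix a
smooth function $\chi$ that is positive on $(1/4,1/2)$ and zero elsewhere. Fix a smooth
function $\varphi$, supported in $[-1/10,1/10]$, with $\varphi(z)=z$ for $|z|\le1/20$.
For a smooth $h:[-1,1]\to\R$ and $\gamma>0$, define
\begin{gather*}
U=u(|\theta-\theta_+|),\qquad G=\tfrac12|w|^2+z^4-\tfrac12z^2,\\
K(w)=\chi(|w|)\,h(\ell(w)),\qquad P=\varphi(z)K(w),
\end{gather*}
and
\begin{equation}\label{eq:F}
F=U+\kappa(G-\gamma P).
\end{equation}
The function $U$ is a fixed smooth function of $|\theta-\theta_+|^2$, and $P$ is a
fixed smooth function of $(z,\langle w,e_1\rangle,|w|^2)$. Hence $\|U\|_{C^3}\le C$ and
$\|P\|_{C^3}\le C\|h\|_{C^3}$. We always require $\gamma\|P\|_{C^3}\le1/8$. Note that
$U$ vanishes for $z\le1/10$. Both $U$ and $P$ vanish for $|\theta|\ge0.96$, because
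$|\theta_+|+2/5<0.96$ and $|\theta|<0.76$ on the support of $P$.

\begin{lemma}\label{lem:regular}
The functions \eqref{eq:F} belong to $\cF_\alpha$, with $\theta^*=\theta_+$. They
satisfy Definition~\ref{def:regular} with constants independent of $d$, $h$ and
$\gamma$.
\end{lemma}

\begin{proof}
Put $r=|\theta-\theta_+|$ and $M=u'(r)/r\in[0,1-\varepsilon]$. Then
$\nabla U=M(\theta-\theta_+)$, and the eigenvalues of $\nabla^2U$ are $u''(r)$ and $M$.
Since $\|\nabla^2G\|_{\rm op}\le11$, we get
$\|\nabla^2F\|_{\rm op}\le1-\varepsilon+12\kappa\le1$.

We have $\nabla G=(w,4z^3-z)$. On the support of $P$, $\nabla U=0$ and
$|\nabla G|\ge1/4$, so $|\nabla F|\ge\kappa|\nabla G|/2$. Elsewhere
$\nabla F=\kappa\nabla G+M(\theta-\theta_+)$. If $M\ne0$ then $z>0$, and
\[
\langle\nabla G,\theta-\theta_+\rangle=|w|^2+4z(z+\tfrac12)(z-\tfrac12)^2\ge0 .
\]
Thus $|\nabla F|\ge\kappa|\nabla G|/2$ everywhere. A small gradient therefore forces
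$\theta$ to be close to one of the three interior points with $w=0$ and
$z\in\{0,\pm1/2\}$. Near $\theta_+$, $F$ equals $\kappa G+(1-\varepsilon)r^2/2$ plus a
constant. Near the other two points, $F=\kappa G$. Since
$\nabla^2G={\rm diag}(I,12z^2-1)$, items 1 and 2 follow.

We have $F(\theta_+)\le-\alpha+\kappa\min G$, while $F=\kappa G$ on $\partial\Theta$
and at the other stationary points. Hence $F\in\cF_\alpha$ and $\theta^*=\theta_+$.

For $r\le0.9\sqrt\alpha$, the Hessian is at least
$(1-\varepsilon-\kappa)I\succeq I/2$, and $F-F(\theta_+)<\alpha$. By the proof of
Proposition~\ref{prop:ends}, this ball lies in $\Bs$. For $r\ge0.9\sqrt\alpha$,
\[
F-F(\theta_+)\ge0.405(1-\varepsilon)\alpha-\kappa/8\ge\alpha/3 .\qedhere
\]
\end{proof}

\subsection{Location of the Gibbs samples}
For $b\in[0,B]$, let $q_b\in[0,1)$ solve $q_b/(1-q_b^2)=\kappa b/4$, and set
\[
\rho_b=\sqrt{\tfrac{17}{16}-\tfrac12q_b},\qquad
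\ell_b=\frac{q_b-1/4}{\rho_b},\qquad
\varsigma_b=\Big(\frac1{1-q_b^2}-2\kappa b\Big)^{-1/2}.
\]
Then $\rho_b\in[3/4,5/4]$. Also $d\ell_b/dq_b=(1-q_b/4)/\rho_b^3$, so
$d\ell_b/db\ge c>0$ on $[0,B]$.

\begin{lemma}\label{lem:gibbs}
Let $\theta$ have density proportional to $e^{-bdF}$ on $\Theta$. The following hold
uniformly in $b\in[0,B]$, $h$ and $\gamma$.
\begin{enumerate}
\item[(a)] For each $\zeta>0$ there is $c>0$ such that, for all large $d$,
\[
|z|+\big||w|-\rho_b\big|+|\ell(w)-\ell_b|\le\zeta
\]
with probability at least $1-e^{-cd}$.
\item[(b)] $\sqrt d\,(\ell(w)-\ell_b)$ is bounded in probability, and the distribution
function of $\sqrt d\,z/\varsigma_b$ converges to $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first remove the well and the shell. Since $U\le0$ and $|G-\gamma P|\le2$, the
normalizing constant is at least $e^{-2B\kappa d}{\rm Vol}(\Theta)$. By
\eqref{eq:well}, the probability that $|\theta|\le0.96$ is therefore at most
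\begin{align*}
e^{4B\kappa d}\Big(0.96^d+\int_0^{2/5}d\,r^{d-1}e^{-Bdu(r)}dr\Big)
&\le e^{c_0d/2}\big(e^{-c_0d}+de^Be^{-c_0(d-1)}\big)\\
&\le Cde^{-c_0d/2}.
\end{align*}
The same bound holds for $\nu\propto e^{-bd\kappa G}1_\Theta$. The two measures have
the same conditional law on $\{|\theta|>0.96\}$. They are thus exponentially close in
total variation, and it suffices to treat $\nu$.

Let $x$ be the first coordinate of $\theta$, and put $v=1-|\theta|^2$ and
$\lambda=\kappa b\le1/4$. Up to a constant, $-G$ equals $Y=v/2+x/4+z^2-z^4$. Integrate
out the direction of the other $d-2$ coordinates. On the set
$\{v\ge0,\ v+x^2+z^2<1\}$, the density of $(v,x,z)$ is then proportional to
\[
e^{4\lambda Y}e^{(d-4)J},\qquad J=\tfrac12\log(1-v-x^2-z^2)+\lambda Y .
\]
The first factor is continuous and bounded above and away from zero. We have
$\partial_vJ\le-3/8$. The function $J(0,\cdot,\cdot)$ has Hessian at most $-I/2$ and is
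stationary at $(q_b,0)$. Hence
\begin{equation}\label{eq:J}
J(v,x,z)-J(0,q_b,0)\le-\tfrac14\big(v+(x-q_b)^2+z^2\big).
\end{equation}
At the maximizer, the Hessian in $(x,z)$ is diagonal and
$\partial_z^2J=-\varsigma_b^{-2}$.

Substitute $v=v'/d$, $x=q_b+x'/\sqrt d$ and $z=z'/\sqrt d$. By \eqref{eq:J}, dominated
convergence applies along every sequence $b_d\to b$. In the limit $v',x',z'$ are
independent, $v'$ is exponential, $x'$ is normal, and $z'\sim N(0,\varsigma_b^2)$.
Compactness of $[0,B]$ makes the convergence uniform. The same computation bounds the
normalizing constant below by $cd^{-2}e^{(d-4)J(0,q_b,0)}$. With \eqref{eq:J}, this
gives
\[
\nu\big(v+(x-q_b)^2+z^2\ge t\big)\le Cd^2e^{-(d-4)t/4}.
\]
Both claims now follow from $|w|^2=\frac{17}{16}-v-z^2-\frac x2$ and
$\ell(w)=(x-1/4)/|w|$.
\end{proof}

\subsection{Trajectories of gradient descent}
Put $\tau=s\kappa\le1/12$, and fix $N$ with $\frac54(1-\tau)^N\le\frac15$. Define
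\[
A(\rho)=\tau\sum_{k=0}^{N-1}(1+\tau)^{-k-1}\chi\big((1-\tau)^k\rho\big),\qquad
A_0=\min_{1/2\le\rho\le5/4}A(\rho).
\]
For $\rho\in[1/2,5/4]$, the first term of the sequence $(1-\tau)^k\rho$ below $1/2$
exceeds $1/4$, and its index is less than $N$. Since $A$ is continuous, $A_0>0$.

\begin{lemma}\label{lem:gd}
There are $\gamma_0,C>0$, depending on $h$ only through an upper bound on
$\|h\|_{C^3}$, with the following property. Let $(w_k,z_k)$ be the iterates of $\cT$,
and suppose $\gamma\le\gamma_0$, $|z_0|\le\gamma_0$ and $|w_0|\ge1/2$. Put
$h_0=h(\ell(w_0))$ and $\xi=|z_0|+\gamma|h_0|$. Then $|w_N|\le0.22$, $|z_N|\le1/20$,
and
\begin{equation}\label{eq:lin}
\big|(1+\tau)^{-N}z_N-z_0-\gamma A(|w_0|)h_0\big|\le C(\gamma^2+\xi^2)\,\xi .
\end{equation}
The iterates converge to $\theta_+$ if $z_N>0$, and to $\theta_-$ if $z_N<0$.
\end{lemma}

\begin{proof}
While $|z_k|\le1/20$ and the projection is inactive, the recursion is
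\[
w_{k+1}=(1-\tau)w_k+\tau\gamma z_k\nabla K(w_k),\qquad
z_{k+1}=(1+\tau)z_k-4\tau z_k^3+\tau\gamma K(w_k).
\]
Put $\bar w_k=(1-\tau)^kw_0$ and $\Delta_k=|w_k-\bar w_k|$. Since
$K(\bar w_k)=\chi(|\bar w_k|)h_0$ and $K$ is Lipschitz,
\[
\Delta_{k+1}\le\Delta_k+C\gamma|z_k|,\qquad
|z_{k+1}|\le C\big(|z_k|+\gamma|h_0|+\gamma\Delta_k\big).
\]
As $N$ is fixed, induction gives $|z_k|\le C\xi$ and $\Delta_k\le C\gamma\xi$ for
$k\le N$. For $k\ge1$ we have $|\bar w_k+e_1/4|\le1-3\tau/4$. So if $\gamma_0$ is
small, these bounds keep the projection inactive and $|z_k|\le1/20$ at every step of
the induction. Since $|w_0|\le5/4$, they also give $|w_N|\le0.22$. Substituting them
into the recursion yields
\[
z_{k+1}=(1+\tau)z_k+\tau\gamma\chi(|\bar w_k|)h_0+O(\xi^3+\gamma^2\xi).
\]
Dividing by $(1+\tau)^{k+1}$ and summing proves \eqref{eq:lin}.

The cylinder $\{|w|\le1/4,\ |z|\le1/2\}$ lies inside $\Theta$, and $\nabla P=0$ on it.
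With $M$ as in Lemma~\ref{lem:regular}, a step in this cylinder multiplies $w$ by
$1-s(\kappa+M)\in[0,1-\tau]$. If $z>0$, it multiplies $1/2-z$ by
\[
1-s\big(4\kappa z(z+\tfrac12)+M\big)\in[0,1-2\tau z].
\]
Hence if $z_N>0$, the iterates remain in the cylinder, $w_k\to0$ and $z_k\uparrow1/2$.
If $z_N<0$, the symmetric argument applies with $M=0$.
\end{proof}

We record a consequence of \eqref{eq:lin}. If $\gamma$ is small enough, $|w_0|\ge1/2$
and $h_0\ne0$, then
\begin{equation}\label{eq:sign}
|z_0|\le\tfrac12\gamma A_0|h_0|\quad\Longrightarrow\quad
{\rm sign}(h_0)\,z_N\ge\tfrac14\gamma A_0|h_0| .
\end{equation}
Indeed, in this case $\xi\le C\gamma|h_0|$, so the right side of \eqref{eq:lin} is at
most $C\gamma^3|h_0|$.

\subsection{Performance analysis of the three algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use \eqref{eq:F} with different choices of $(h,\gamma)$. Regularity follows from
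Lemma~\ref{lem:regular}.

(i) Fix a smooth $h$ and let $\gamma=d^{-1/2}$, which is allowed for large $d$. By
Lemma~\ref{lem:gibbs}, $\sqrt d\,\xi$ is bounded in probability. By \eqref{eq:lin},
\[
\sqrt d\,(1+\tau)^{-N}z_N-\sqrt d\,z_0-A(\rho_b)h(\ell_b)\to0
\]
in probability, uniformly in $b$. Since $\sqrt d\,z_0/\varsigma_b$ is asymptotically
standard normal, Lemma~\ref{lem:gd} gives
\begin{equation}\label{eq:limit}
p_F(bd)\to\Psi\big(A(\rho_b)h(\ell_b)/\varsigma_b\big)\quad\text{uniformly on }[0,B].
\end{equation}
The map $b\mapsto\ell_b$ is a homeomorphism onto an interval, and
$A(\rho_b)/\varsigma_b$ is continuous and positive. By the Weierstrass theorem, the
limits in \eqref{eq:limit} are therefore dense in $C([0,B],[0,1])$.

Choose $h^{(j)}$ whose limit is within $1/j$ of $p$. Choose an increasing sequence
$d_j$ such that, for $d\ge d_j$, the pair $(h^{(j)},d^{-1/2})$ is allowed and the error
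in \eqref{eq:limit} is at most $1/j$. Use $h^{(j)}$ for $d_j\le d<d_{j+1}$.

(ii) Choose a smooth $h$ that equals $\pm1$ on a neighborhood of
$\{\ell_b:b\in I_\pm\}$. Fix $\gamma$ small enough for \eqref{eq:sign}. Let
$b\in I_\pm$. By Lemma~\ref{lem:gibbs}(a), with probability at least $1-e^{-cd}$ we
have $h_0=\pm1$, $|w_0|\ge1/2$ and $|z_0|\le\gamma A_0/2$. On this event
$\pm z_N\ge\gamma A_0/4$, and the iterates converge to $\theta_\pm$.

(iii) Let $b_d=\beta_d/d$ and $h(t)=\ell_{b_d/2}-t$. These functions are bounded in
$C^3$, so one fixed $\gamma$ serves in \eqref{eq:sign} for all $d$. We have
$h(\ell_b)\ge cb_d$ at $b=0$, and $h(\ell_b)\le-cb_d$ for $b\in[b_d,B]$. By
Lemma~\ref{lem:gibbs}(b), both $z_0$ and $h_0-h(\ell_b)$ are of order $d^{-1/2}$ in
probability, and $d^{-1/2}=o(b_d)$. So with probability tending to one, uniformly over
these $b$, the implication \eqref{eq:sign} applies and $h_0$ has the sign of
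$h(\ell_b)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Use the construction in (ii) with $I_+=\{0\}$ and $I_-=[b_0,B]$, and let $c_1$ be the
constant in its exponent. Replacing $F_d$ by $\Fhat_n$ multiplies Gibbs probabilities
by at most $e^{2Bd\delta_0}$. Take $\delta_0\le c_1/(4B)$. Then, outside an event of
probability $Le^{-c_1d/2}$, the trajectory of $\cT$ from every sample satisfies
\[
|w_N|\le0.22,\qquad-1/20\le z_N\le-\gamma A_0/4 .
\]
In that case every sample leads to $\theta_-$, so SIPS and OIPS-annealing fail.

For OIPS-SAO, consider the set
$D=\{|w|\le1/4,\ -3/4\le z\le-\gamma A_0/8\}$, which lies inside $\Theta$. One step of
$\cT$ is a $2$-Lipschitz map. After $N$ steps, the trajectories for $\Fhat_n$ and $F_d$
therefore differ by at most $2^N\delta_0$. For small $\delta_0$, the trajectory for
$\Fhat_n$ is then in $D$.

On $D$, a step of $\cT$ is $(w,z)\mapsto((1-\tau)w,\ z-\tau(4z^3-z))$. The second
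component is increasing in $z$, moves both ends of the interval strictly inward, and
has $-1/2$ as its only fixed point there. Thus $\cT$ converges to $\theta_-$ from every
point of $D$, and one step maps $D$ into its interior with a margin independent of $d$.
If $\delta_0$ is below this margin, the trajectory for $\Fhat_n$ never leaves $D$.
Every candidate of OIPS-SAO then lies in $D$, and the algorithm fails. Take $c=c_1/2$.
\end{proof}

\subsection{Analysis of the relaxation time}
Write $\Gamma=\Gamma_d(\beta)$ and $\theta=(q,y)\in\R\times\R^m$. We use the weighted
Payne--Weinberger inequality \cite{FNT}, specialized to diameter $2$. It states that if
$\mu$ is a finite measure with a positive log-concave density on $\Theta$, then every
Lipschitz function $g$ satisfies
\begin{equation}\label{eq:PW}
\inf_{k\in\R}\int(g-k)^2d\mu\le0.41\int|\nabla g|^2d\mu .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
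\emph{Step 1: the cost of a dilation.}
Rotate the coordinates so that $\nabla_yF(0)=0$. Then $|\nabla_yF(\theta)|\le|\theta|$.
Suppose that $\theta'=(q,\lambda y)\in\Theta$ with $1\le\lambda\le\sqrt2$, and put
$t=\lambda^{-2}$ and $\rho=|y|$. Since $\sqrt{q^2+r^2}\le r+q^2/(2r)$,
\[
F(\theta')-F(\theta)\le\int_\rho^{\lambda\rho}\sqrt{q^2+r^2}\,dr
\le\tfrac12(\lambda^2-1)\rho^2+\tfrac12q^2\log\lambda .
\]
We have $(\lambda^2-1)\rho^2=|\theta'|^2-|\theta|^2=(1-t)|\lambda y|^2$ and
$\frac12\log\lambda\le1-t$. Therefore
\begin{equation}\label{eq:dil}
F(\theta')-F(\theta)+\tfrac12\big(|\theta'|^2-|\theta|^2\big)\le(1-t)|\theta'|^2 .
\end{equation}
By the definition of $\Gamma$, we also have
\begin{equation}\label{eq:Gam}
e^{\beta(1-t)}\le e^\Gamma\lambda^m .
\end{equation}

\emph{Step 2: a family of maps.}
Put $\epsilon=1/\beta$ and define
\[
\Lambda(\theta)^2=\min\Big\{2,\ \frac{1-q^2+\epsilon}{\rho^2+\epsilon}\Big\}\in[1,2],
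\qquad S_a(\theta)=(q,\Lambda(\theta)^ay),\quad a\in[0,1].
\]
Since $\rho^2\le1-q^2$, we have $\Lambda^2\rho^2\le1-q^2$. So $S_a$ is a Lipschitz map
of $\Theta$ into itself. It preserves $q$ and the direction of $y$, and almost
everywhere
\[
\partial_\rho(\Lambda^a\rho)\ge\Lambda^a\frac{\epsilon}{\rho^2+\epsilon}
\ge\frac{\Lambda^a}{2\beta}.
\]
Thus $S_a$ is injective and $\det DS_a\ge\Lambda^{am}/(2\beta)$. Moreover,
\[
\|DS_1\|_{\rm op}\le\Lambda+\rho|\nabla\Lambda|
\le\sqrt2+\frac{\rho|q|+\Lambda^2\rho^2}{\Lambda(\rho^2+\epsilon)}\le4\sqrt\beta,
\qquad|\partial_aS_a|\le1 .
\]

\emph{Step 3: comparison of measures.}
Apply \eqref{eq:dil} and \eqref{eq:Gam} with $\lambda=\Lambda^a$. This gives
$e^{-\beta F(\theta)}\le e^\Gamma\Lambda^{am}e^{-\beta F(S_a\theta)}$. By a change of
variables, every $f\ge0$ satisfies
\begin{equation}\label{eq:push1}
\int f\circ S_a\,d\pi\le2\beta e^\Gamma\int f\,d\pi .
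\end{equation}
Now let $d\mu=e^{\beta(1-|\theta|^2)/2}d\pi$. This measure is log-concave, and
$\mu\ge\pi$. We claim that, with $\theta'=S_1\theta$ and $t=\Lambda^{-2}$,
\[
F(\theta')-F(\theta)+\tfrac12(1-|\theta|^2)\le1-t+\tfrac12\epsilon .
\]
By \eqref{eq:dil}, the left side is at most $(1-t)|\theta'|^2+(1-|\theta'|^2)/2$. If
$\Lambda^2=2$, this equals $1/2=1-t$. Otherwise
$1-|\theta'|^2=(\Lambda^2-1)\epsilon\le\epsilon$, and the claim again follows. Using
\eqref{eq:Gam} and changing variables, we obtain
\begin{equation}\label{eq:push2}
\int f\circ S_1\,d\mu\le2\sqrt e\,\beta e^\Gamma\int f\,d\pi .
\end{equation}

\emph{Step 4: the upper bound.}
For smooth $g$, combine $\mu\ge\pi$ with \eqref{eq:PW}, \eqref{eq:push1} and
\eqref{eq:push2}:
\begin{align*}
{\rm Var}_\pi(g)&\le2\int(g-g\circ S_1)^2d\pi+2\inf_k\int(g\circ S_1-k)^2d\mu\\
&\le2\int_0^1\!\!\int|\nabla g|^2\circ S_a\,d\pi\,da
+2(0.41)(16\beta)\int|\nabla g|^2\circ S_1\,d\mu\\
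&\le(4\beta+44\beta^2)\,e^\Gamma\int|\nabla g|^2d\pi .
\end{align*}

\emph{Step 5: the lower bound.}
If $e^\Gamma<8\sqrt\beta$, take $F=0$ and $g=q$. Then $C_P\ge1/(d+2)$, which suffices.

Otherwise take $F=(|y|^2-q^2)/2$. Put $Z=\int_\Theta e^{-\beta F}$ and
$Z_0=\int_{|y|\le1}e^{-\beta|y|^2/2}dy$. Insert the factor $|q|\le1$ into the integral
for $Z$ and integrate in $q$. For every $t\in[1/2,1]$, this gives
\[
\frac\beta2Z+Z_0\ge\int_{|y|\le1}e^{\beta/2-\beta|y|^2}dy
\ge t^{m/2}\int_{|y|\le1}e^{\beta/2-\beta t|y|^2}dy
\ge t^{m/2}e^{\beta(1-t)}Z_0 .
\]
The middle step restricts the integral to $|y|^2\le t$ and rescales. Hence
$Z_0/Z\le\beta/(2(e^\Gamma-1))$.

The marginal density of $q$ is at most $e^{\beta q^2/2}Z_0/Z$. Therefore
\[
\omega:=\pi\big(|q|<\beta^{-1/2}\big)\le\frac{\sqrt{e\beta}}{e^\Gamma-1}
\le2\sqrt\beta\,e^{-\Gamma}\le\frac14 .
\]
The Poincar\'e inequality extends to Lipschitz functions by approximation. Take
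$g=\max\{-1,\min\{1,\sqrt\beta\,q\}\}$. It has mean zero, variance at least $1-\omega$,
and $\int|\nabla g|^2d\pi=\beta\omega$. Thus
$C_P\ge(1-\omega)/(\beta\omega)\ge\frac38\beta^{-3/2}e^\Gamma$.
\end{proof}

\end{document}
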